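# Instability and Chaos in a Gene Pool GA with Mutation and Additive Multi-Bit Genes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright, Rowe, Poli and Stephens showed that the infinite population gene pool GA with proportional selection and mutation has one fixed point, which is stable, when fitness is a sum of contributions from one-bit genes. We ask what survives when genes have $k$ bits and recombination keeps them whole. Uniqueness survives for every $k$, but stability does not. For every $\alpha>0$ there is a fixed $k$-bit subfunction for which, at mutation rate $\alpha/\ell$ and large string length $\ell$, the fixed point is unstable and almost every trajectory fails to converge. Such examples also exist for every fixed mutation rate in $(0,1/2)$ and every number $n\ge2$ of genes, if $k$ is large.

In the second regime we prove more, allowing exponentially large fitness values and using populations in which all genes have the same allele distribution. The mean fitness can imitate any continuous self-map of a cube forever, with arbitrarily small error per step. In particular, the model can be chaotic, and it can oscillate forever when started from the uniform population.

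## 1 Introduction

A fixed point analysis describes the long-term behavior of a genetic algorithm only if trajectories approach fixed points. Wright, Rowe, Poli and Stephens [12] carried out such an analysis for the GA with gene pool recombination, proportional selection and bitwise mutation. Their Theorem 14 says that a linear fitness function gives a unique fixed point and that this point is asymptotically stable. Their Theorem 15 bounds the time to approach it from a random population on ONEMAX.

The next case after a linear function is a sum of subfunctions on disjoint blocks of $k$ bits. We call the blocks genes and let recombination treat each as a unit. The algorithm then has the exact factorization of the problem, as in the FDA of Mühlenbein and Mahnig [7]. Bits may interact within a gene, but the genes contribute additively. The case $k=1$ is the model of [12].

There are good reasons to expect convergence. Without mutation, additive fitness makes the mean fitness nondecreasing [2]. Without recombination, the Perron–Frobenius theorem gives convergence. It also gives convergence if the contributions of the genes are multiplied instead of added.

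Earlier examples of complicated behavior use other ingredients. The gene pool GA is bistable on the needle function [13], where all genes interact. Cycles were found numerically in Vose's model [8] with mutation that is not bitwise [11], and chaos was found with population-dependent mutation [10]. In population genetics, cycles [3] and chaos [9] arise from recombination between interacting loci. The closest result that we know is Hofbauer's [4]: the diploid selection-mutation equation can have stable limit cycles. His examples use nonadditive fitness.

We show that the uniqueness statement of [12] extends to all $k$ (Theorem 1), while the stability statement fails for large $k$. It fails at mutation rate $\alpha/\ell$ with genes of constant length (Theorem 5). It also fails at every fixed rate, with as few as two genes (Theorem 8). At a fixed rate, and for symmetric populations, the subfunction can be chosen so that the mean fitness imitates any prescribed continuous map (Theorem 10).

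The mechanism is delayed negative feedback, a classical cause of oscillation in ecology [5]. Under proportional selection, high mean fitness weakens selection on every gene. Mutation supplies the delay by carrying the descendants of one allele through a sequence of Hamming shells.

Proofs are collected in the appendix.

## 2 Notation

A string consists of $n\ge2$ genes of $k$ bits each, so $\ell=nk$. The set of alleles of a gene is $\Omega=\{0,1\}^k$. The all-zeros allele is written $0$, and the *weight* $\#x$ is the number of ones in $x$. A *function of unitation* depends only on the weight.

For vectors indexed by $\Omega$, $v\circ w$ is the entrywise product and $v(C)=\sum_{x\in C}v(x)$. Inequalities between vectors are entrywise.

A fitness function is *additive* if
$$f(x_1,\dots,x_n)=b_1(x_1)+\dots+b_n(x_n),$$
where the $b_i:\Omega\to[0,\infty)$ are not all identically zero. If every $b_i$ equals $b$, we call $f$ the *concatenation* of $b$.

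The mutation rate satisfies $0<\mu<1/2$. The mutation matrix of one gene is
$$U_{x,x'}=\mu^{\#(x\oplus x')}(1-\mu)^{k-\#(x\oplus x')}.$$
We put $\theta=1-1/n$ and $\rho=1-2\mu$.

## 3 The Gene Pool Model for Additive Fitness

### 3.1 One generation

Gene pool recombination replaces a population by the product of its allele distributions $p_1,\dots,p_n$. These distributions are therefore the state of the model, and the mean fitness is $W=\sum_i b_i^Tp_i$. Proportional selection followed by mutation gives
$$\mathcal G(p)_i=U\big((\theta_i+b_i/W)\circ p_i\big),\qquad \theta_i=1-b_i^Tp_i/W. \tag{1}$$
The domain is the set of strictly positive distributions. If $f>0$, zero entries may also be allowed.

A population is *symmetric* if all $p_i$ equal one distribution $p$. The uniform population is an example. For a concatenation, symmetry is preserved and (1) becomes
$$p\mapsto U\big((\theta+b/W)\circ p\big),\qquad W=n\,b^Tp. \tag{2}$$

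### 3.2 The fixed point

**Theorem 1** *For every $k$ and every additive fitness function, $\mathcal G$ has exactly one fixed point. This remains true if $U$ is any strictly positive column-stochastic matrix.*

A large set of alleles does not by itself prevent convergence. The next statement combines Hofbauer's Lyapunov function [4] with the argument behind the Baum–Eagon inequality [1]. We include it for comparison.

**Proposition 2** *Suppose that mutation instead replaces each gene, with probability $\nu\in(0,1)$, by a sample from a fixed positive distribution. Then, for additive fitness, every trajectory converges to the fixed point.*

Bitwise mutation has this form when $k=1$, with $\nu=2\mu$.

**Definition 3** *The fixed point is* **unstable** *if the differential of $\mathcal G$ there has an eigenvalue of modulus greater than 1.*

**Lemma 4** *Suppose that $b(0)>0$ and that the fixed point for the concatenation of $b$ is unstable. Then, for all nonnegative $b_1,\dots,b_n$ sufficiently close to $b$, the fixed point is unstable and the initial states with convergent trajectories form a set of Lebesgue measure zero.*

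By Theorem 1, the fixed point for a concatenation is symmetric. The differential of (2) at this point $p$ is
$$Jv=Mv-\frac{n\,b^Tv}{W}\,v^*,\qquad M=U\,\mathrm{diag}(\theta+b/W),\quad v^*=\frac{U(b\circ p)}{W}. \tag{3}$$
Every column of $J$ sums to $\theta$. An eigenvector $v$ whose eigenvalue has modulus greater than 1 therefore has zero sum, and $(v,\dots,v)$ is an eigenvector of the differential of $\mathcal G$. Thus it is enough to study $J$.

## 4 Unstable Fixed Points

### 4.1 Mutation rate $\alpha/\ell$

Fix $\alpha>0$, an odd integer $q>1/\alpha$, and a large integer $r$. Define a function of unitation $b$ by listing its values in order of increasing weight.

1. Weight 0 has value $1+\alpha$.
2. Then come $q$ segments, alternately *low* and *high*, beginning and ending with a low one. A low segment has $r^2$ weights of value 1. A high segment has $r$ weights of value $1+\alpha-\alpha/r$.
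3. A *final* segment has $r$ weights of value $1+\alpha/2$.
4. All remaining weights have value 0.

**Theorem 5** *If $r$ is sufficiently large, there is a $k_0$ such that, for all $k,n\ge k_0$ and $\mu=\alpha/\ell$, the fixed point for the concatenation of $b$ is unstable. Consequently, almost every trajectory fails to converge.*

For example, take $\alpha=1$ and $k=k_0$. This gives a single subfunction with values in $[0,2]$ that is unstable at the standard rate $1/\ell$ for all large $n$.

### 4.2 Fixed mutation rate

Now fix $\mu$ and $n$, and let $k\to\infty$. The weight of a mutant is then almost determined by the weight of its parent. The following definitions turn this fact into a family of delay lines.

Fix integers $m\ge0$ and $D\ge3$. Put $\mu_j=(1-\rho^j)/2$ and $\sigma_j=(\mu/2)(\rho/2)^j$. For $0\le\pi\le m$ and $1\le j\le D$, the *cell* of depth $j$ on line $\pi$ is
$$C_{\pi,j}=\{x:\ |\#x-k\mu_j-\pi\rho^{j-1}k^{2/3}|\le k^{3/5}\}.$$
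Let $Z_j=\{x\ne0:\#x\le k(\mu_j+\sigma_j)\}$. For large $k$ the cells are disjoint. Since $\sigma_j<\mu_{j+1}-\mu_j$, the set $Z_j$ contains the cells of depth at most $j$ and misses the others.

Let $E_j(y)$ be the mass that a vector $y$ gives to the part of $Z_j$ outside the cells. Let $\eta_\pi$ be the probability that $0$ mutates into $C_{\pi,1}$.

**Definition 6** *A nonnegative vector $y$ of total mass at most 1 is* **tidy** *if $E_0(y)\le e^{-\mu^2k/2}$ and $E_j(y)\le(j+1)/k$ for $1\le j<D$.*

**Lemma 7** *We have $\eta_0\to1$. For $\pi\ge1$, we have $\eta_\pi\to0$ and $\eta_\pi=e^{-o(k)}$. For large $k$ and every $y\ge0$ of mass at most 1,*
$$E_0(Uy)\le e^{-\mu^2k/2},\qquad E_{j+1}(Uy)\le E_j(y)+1/k\quad(0\le j<D). \tag{4}$$
*Moreover, there is a $\gamma=\gamma(\mu)>0$ such that, uniformly over tidy $y$,*
$$\begin{aligned}
(1-\mu)^{-k}(Uy)(0)&=y(0)+O(e^{-\gamma k}),\\
(Uy)(C_{\pi,1})/\eta_\pi&=y(0)+o(1),\\
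(Uy)(C_{\pi,j+1})&=y(C_{\pi,j})+o(1)\qquad(1\le j<D).
\end{aligned} \tag{5}$$

One line already gives instability, with a subfunction that takes only three values.

**Theorem 8** *Let $n\ge2$ and $0<\mu<1/2$. Put $b(0)=(1-\mu)^{-k}$, let $b=27/\theta^2$ on $C_{0,3}$, and let $b=0$ elsewhere. As $k\to\infty$, $J$ has eigenvalues tending to $(6\pm3\sqrt3\,i)/7$, which have modulus $3/\sqrt7>1$. Thus, for large $k$, the fixed point is unstable and almost every trajectory fails to converge.*

## 5 Prescribed Dynamics and Chaos

With several lines, the delayed feedback can be made to compute. Let $\Phi:[0,1]^d\to[0,1]^d$ be continuous, and extend it to $\mathbb R^d$ by nearest-point projection onto the cube. Distances are in the maximum norm.

**Definition 9** *A sequence $z(0),z(1),\dots$* **$\epsilon$-follows $\Phi$ from $z$** *if $\|z(0)-\Phi(z)\|\le\epsilon$ and $\|z(s+1)-\Phi(z(s))\|\le\epsilon$ for all $s\ge0$.*

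**Theorem 10** *Let $n\ge2$, $0<\mu<1/2$, $\Phi$ and $\epsilon>0$ be given. There are integers $N$ and $0\le\tau_1,\dots,\tau_d<N$ with the following property. For every sufficiently large $R$, and then every sufficiently large $k$, there is a positive function of unitation $b$ such that statements 1 and 2 hold for its concatenation. Here $W_t$ is the mean fitness in generation $t$, and*
$$z(s)=\big(\log_RW_{t_0+sN+\tau_i}\big)_{i=1}^d .$$

1. *From the uniform population, there is a $t_0$ for which $z(s)$ $\epsilon$-follows $\Phi$ from the origin.*
2. *There is a continuous family of symmetric populations $p^z$, $z\in[0,1]^d$, such that from $p^z$, with $t_0=0$, the sequence $z(s)$ $\epsilon$-follows $\Phi$ from $z$.*

A single finite $k$ works for all generations.

**Corollary 11** *For every $n\ge2$ and $0<\mu<1/2$, there are a $k$ and a positive function of unitation whose concatenation gives $\mathcal G$ positive topological entropy. It can be chosen so that, from the uniform population, $\limsup W_t/\liminf W_t$ exceeds any given number.*

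## 6 Discussion and Conclusion

The two parts of Theorem 14 of [12] have different reach. Uniqueness follows from additivity alone. Stability also depends on how mutation acts within a gene, and it can fail for ordinary bitwise mutation. By Corollary 11, no bound on convergence time from the uniform population can cover all concatenated functions of unitation.

The case $n=2$ has two further interpretations. Gene pool recombination is then the same as two-parent crossover that always cuts between the genes. Also, (2) is then the discrete-time diploid selection-mutation equation with fitness $b(x)+b(x')$. Hence that equation can be chaotic with no dominance and with symmetric mutation.

The results have limits. We have not estimated the least $k$ that allows instability, and $k=2$ is open. Theorems 8 and 10 use fitness values exponential in $k$, although Theorem 5 does not. Instability persists under small asymmetric changes of the fitness, by Lemma 4, but we make no such claim for Theorem 10. We have not proved chaos at mutation rate $1/\ell$. All of the results concern the infinite population model.

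## 7 Appendix

**Proof of theorem 1:** The states whose entries are all at least $\min U_{x,x'}$ form a compact convex set that contains the image of $\mathcal G$. Brouwer's theorem gives a fixed point.

For uniqueness we use a comparison. Suppose that positive distributions $v,v'$ satisfy $v=U(\phi\circ v)$ and $v'=U(\phi'\circ v')$, where $\phi'\ge\phi\ge0$. Let $c=\min_xv'(x)/v(x)$. Then
$$v'-cv=U(\phi'\circ v'-c\,\phi\circ v).$$
The left side has a zero entry, and the vector in parentheses is nonnegative. Since $U$ is positive, both vanish. Hence $c=1$, $v'=v$ and $\phi'=\phi$.

Now let $p,p'$ be fixed points with $W'\le W$. If $\theta_i'\ge\theta_i$, the comparison gives $p_i'=p_i$ and $\theta_i'=\theta_i$. Therefore $\theta_i'\le\theta_i$ for every $i$. Both families sum to $n-1$, so they are equal, and $p'=p$. □

**Proof of proposition 2:** Let $\omega$ be the replacement distribution, and put
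$$V(p)=(1-\nu)\ln W(p)+\nu\sum_{i,x}\omega(x)\ln p_i(x).$$
Let $y_i$ be the allele distributions after selection, so that $p_i'=(1-\nu)y_i+\nu\omega$. The ratio $W(p')/W(p)$ is the expectation of $\prod_ip_i'(x_i)/p_i(x_i)$ in the selected population. Jensen's inequality gives
$$\ln\frac{W(p')}{W(p)}\ge\sum_{i,x}y_i(x)\ln\frac{p_i'(x)}{p_i(x)},\qquad\text{so}\qquad V(p')-V(p)\ge\sum_{i,x}p_i'(x)\ln\frac{p_i'(x)}{p_i(x)}.$$
The last sum is positive unless $p'=p$. After one step a trajectory lies in a compact set of positive states, so all its limit points are fixed. Now apply theorem 1. □

**Proof of lemma 4:** By uniqueness and compactness, the fixed point depends continuously on the $b_i$. Thus it stays unstable, and we may assume that every $b_i(0)>0$.

We use the following result of Lee et al. [6]. If a $C^1$ self-map of a manifold has a nonsingular differential everywhere, then the set of points whose trajectories converge to unstable fixed points has measure zero. Every convergent trajectory of $\mathcal G$ converges to the fixed point, so only nonsingularity needs checking.

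The matrix $U$ is invertible, since its eigenvalues are powers of $\rho$. For selection, use coordinates $p_i(x)\propto e^{\phi_i(x)}$ with $\phi_i(0)=0$. The selected frequencies of the nonzero alleles form the gradient of
$$\ln\sum_{x_1,\dots,x_n}f(x_1,\dots,x_n)\,e^{\sum_i\phi_i(x_i)}.$$
Its Hessian is the covariance matrix of the indicators of these alleles in the selected population. That population contains the zero string and, since $n\ge2$, every string with exactly one nonzero gene. No nontrivial linear combination of the indicators is constant on these strings. Hence the Hessian is positive definite. □

**Proof of theorem 5:** Let $Q$ be the last weight of the final segment. Write $b_j$ for the value at weight $j$, and put $g_j=1+\alpha-b_j$. Thus $g_0=0$ and $0<g_j\le\alpha$ for $1\le j\le Q$.

Define $p^*\in\mathbb R^{Q+1}$ by $p_j^*=\alpha p_{j-1}^*/g_j$ and $\sum_j b_jp_j^*=1$. Let $\Gamma$ be the lower bidiagonal matrix with diagonal entries $-g_j$ and subdiagonal entries $\alpha$. Put
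$$A^*=\Gamma-(b\circ p^*)\,b^T .$$

*Step 1: for large $r$, $A^*$ has an eigenvalue with positive real part.* For $\operatorname{Re}z>0$ we have $\det(z-A^*)=\det(z-\Gamma)\chi(z)$, where
$$\chi(z)=1+b^T(z-\Gamma)^{-1}(b\circ p^*).$$
Put $P_{i,j}=\prod_{l=i}^jg_l/(z+g_l)$. Then $P_{0,j}=0$, $P_{j+1,j}=1$ and $|P_{i,j}|\le1$. For $i\le j$, the $(j,i)$ entry of $(z-\Gamma)^{-1}$ is $\alpha^{j-i}/\prod_{l=i}^j(z+g_l)$, and $\alpha^{j-i}p_i^*=p_j^*\prod_{l=i+1}^jg_l$. Therefore
$$z\chi(z)=z+\sum_{j=0}^Qb_jp_j^*\sum_{i=0}^jb_i\,(P_{i+1,j}-P_{i,j}). \tag{6}$$
The inner sum telescopes on each segment, so it is bounded independently of $r$.

The sequence $p_j^*$ is nondecreasing and doubles at each step of the final segment. The coefficients $b_jp_j^*$ before that segment therefore total $O(r^22^{-r})$. Only $j$ in the final segment matters as $r\to\infty$.

Put $z=\alpha\zeta/r^2$ and $w=e^{-\zeta}$. The product of $g_l/(z+g_l)$ over a low segment is $(1+\zeta/r^2)^{-r^2}$. Over a high segment it is $(1+\zeta/r)^{-r}$. Both tend to $w$. Over any part of the final segment the product tends to 1. Reading the segments backwards, we see that (6) tends, locally uniformly in $\operatorname{Re}\zeta>0$, to
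$$(1-w)+(1+\alpha)(w-w^2)+\dots+(w^{q-1}-w^q)+(1+\alpha)w^q=1+\alpha(w-w^2+\dots+w^q).$$
This polynomial equals 1 at $w=0$ and $1-\alpha q<0$ at $w=-1$. It has a root in $(-1,0)$, which gives a zero with $\operatorname{Re}\zeta>0$. Hurwitz's theorem completes the step. Fix such an $r$.

*Step 2: the fixed point.* Let $k$ and $n$ both tend to infinity, in any manner. The fixed point is a function of unitation, by uniqueness. We restrict (3) to such vectors, take the masses of the weight classes as coordinates, and use the $\ell^1$ norm. Block 1 consists of the weights $0,\dots,Q$, and block 2 of the rest.

Since $k\mu=\alpha/n$, we have $\|n(U-I)\|\le2\alpha$. The block $n(U-I)_{11}$ tends to the bidiagonal matrix with diagonal $-\alpha$ and subdiagonal $\alpha$. To pass from block 2 to block 1, an allele must lose at least one of any $Q+1$ chosen ones. Hence $\|nU_{12}\|\le\alpha(Q+1)/k$.

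Put $\sigma=1/b^Tp$. The fixed point equation is
$$n(U-I)p+U\big((\sigma b-1)\circ p\big)=0.$$
Coordinate 0 of (2) gives
$$1\ge(1-\alpha/n)\big(1+(\sigma(1+\alpha)-1)/n\big),$$
so $\sigma\le1+o(1)$. Any limit point $(\bar\sigma,\bar p_0,\dots,\bar p_Q)$ therefore satisfies $\bar\sigma\le1$, $\bar\sigma\,b^T\bar p=1$ and
$$\alpha\bar p_{j-1}+(\bar\sigma b_j-1-\alpha)\bar p_j=0\qquad(\bar p_{-1}=0).$$
At the first $j$ with $\bar p_j>0$ this forces $\bar\sigma b_j=1+\alpha$. Thus $j=0$, $\bar\sigma=1$ and $\bar p=p^*$.

*Step 3: the eigenvalue.* By (3),
$$A:=n(J-I)=n(U-I)+U\,\mathrm{diag}(\sigma b-1)-\sigma^2U(b\circ p)\,b^T.$$
Hence $A_{11}\to A^*$ and $A_{21}$ is bounded. Since $b$ vanishes on block 2, we have $A_{12}=n\theta U_{12}\to0$ and $A_{22}=n(\theta U_{22}-I)$. For $\operatorname{Re}z>0$,
$$\|(z-A_{22})^{-1}\|\le\frac1{n(|1+z/n|-\theta)}\le1.$$
It follows that $\det\big(z-A_{11}-A_{12}(z-A_{22})^{-1}A_{21}\big)$ tends to $\det(z-A^*)$, locally uniformly in this half-plane. By Hurwitz's theorem, $A$ eventually has an eigenvalue $z$ with $\operatorname{Re}z>0$. Then $1+z/n$ is an eigenvalue of $J$ of modulus greater than 1. Lemma 4 gives the last assertion. □

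**Proof of lemma 7:** The weight of a mutant of $x$ is a sum of $k$ independent bits, with mean $\mu k+\rho\,\#x$. By Hoeffding's inequality, a deviation of at least $a$ in a given direction has probability at most $e^{-2a^2/k}$. Since $\mu+\rho\mu_j=\mu_{j+1}$ and $\rho\sigma_j=2\sigma_{j+1}$, we obtain three facts.

- (a) Any allele mutates into $Z_0$ with probability at most $e^{-\mu^2k/2}$.
- (b) An allele outside $Z_j\cup\{0\}$ mutates into $Z_{j+1}$ with probability at most $e^{-2\sigma_{j+1}^2k}$.
- (c) Except with probability at most $2e^{-2(1-\rho)^2k^{1/5}}$, the allele $0$ mutates into $C_{0,1}$, and an allele of $C_{\pi,j}$ with $j<D$ mutates into $C_{\pi,j+1}$.

These give (4), the limits of the $\eta_\pi$, and the third line of (5). Stirling's formula gives $\eta_\pi=e^{-o(k)}$, since the weights in $C_{\pi,1}$ are $\mu k+o(k)$.

For the first line of (5), write
$$(1-\mu)^{-k}(Uy)(0)=\sum_xy(x)\Big(\frac{\mu}{1-\mu}\Big)^{\#x}.$$
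The terms with $x\ne0$ total at most $E_0(y)+(\mu/(1-\mu))^{\mu k/2}$.

For the second line, the nonzero alleles contribute at most $E_0(y)+e^{-2\sigma_1^2k}$ to $(Uy)(C_{\pi,1})$. This is $o(\eta_\pi)$. □

**Proof of theorem 8:** Use lemma 7 with $m=0$ and $D=3$, and let $p$ be the fixed point. Selection does not increase any $E_j$, so induction on $j$ in (4) shows that $p$ and $(\theta+b/W)\circ p$ are tidy. Coordinate 0 of (2) gives $W\ge1$ and $p(0)\le(1-\mu)^k$.

For $0\le v\le p$, put
$$P(v)=(v_0,v_1,v_2,v_3)=\big(b(0)v(0),\,v(C_{0,1}),\,v(C_{0,2}),\,v(C_{0,3})\big).$$
Then $0\le Mv\le p$ and $b^Tv=v_0+27v_3/\theta^2$. By (5),
$$P(Mv)=(v_0/W,\ v_0/W,\ \theta v_1,\ \theta v_2)+o(1). \tag{7}$$
Take $v=p$ and write $u=b(0)p(0)$. We get $u=u/W+o(1)$ and $P(p)=u(1,1,\theta,\theta^2)+o(1)$, so $W=28nu+o(1)$. As $W\ge1$, $u$ is bounded away from zero. Hence $W\to1$ and $nu\to1/28$.

We have $0\le v^*\le p$, and (5) gives $P(v^*)=u(1,1,0,0)+o(1)$. Thus the numbers $c_t=n\,b^TM^tv^*/W$ lie in $[0,1]$. By (7), $c_0$ and $c_1$ tend to $1/28$, and $c_t\to1$ for each $t\ge2$. Consequently, locally uniformly in $|\lambda|>1$,
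$$\chi(\lambda):=1+\sum_{t\ge0}c_t\lambda^{-t-1}\ \longrightarrow\ \frac{\lambda^3-\frac{27}{28}\lambda^2+\frac{27}{28}}{\lambda^2(\lambda-1)}=\frac{(\lambda+\frac34)(\lambda^2-\frac{12}7\lambda+\frac97)}{\lambda^2(\lambda-1)}.$$
By Hurwitz's theorem, $\chi$ has zeros tending to $(6\pm3\sqrt3\,i)/7$. At such a zero, $v=\sum_t\lambda^{-t-1}M^tv^*$ satisfies $Mv=\lambda v-v^*$ and $n\,b^Tv/W=-1$. Thus $v\ne0$, and (3) gives $Jv=\lambda v$. Lemma 4 completes the proof. □

Theorem 10 needs two more lemmas. The first builds a piecewise linear recurrence that imitates $\Phi$. The second makes the logarithm of the mean fitness obey such a recurrence.

A *program* is a list of *rules* $(w_\pi,S_\pi)$, $1\le\pi\le m$, that includes the rule $(0,\emptyset)$. Here $w_\pi\in\mathbb R$, and $S_\pi\subseteq\{1,\dots,D-2\}$ is a set of lags. For a sequence $a$, put
$$\Psi_t(a)=\max_\pi\Big(w_\pi+\sum_{i\in S_\pi}a_{t-i}\Big)\ \ge0 .$$
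A *$\delta$-run*, finite or infinite, has initial data $a_{-D},\dots,a_{-1},\xi_{-1}$ and satisfies
$$|\xi_t-\Psi_t(a)|\le\delta,\qquad a_t=\xi_t-\xi_{t-1}\qquad(t\ge0).$$

**Lemma 12** *Given $\Phi$ and $\epsilon\in(0,1)$, there are a program, integers $N,\tau_1,\dots,\tau_d$, constants $\delta\in(0,1)$, $H\ge\max(1,\max_\pi w_\pi)$ and $\Lambda\ge6H$, and a family of initial data called* warm starts, *with the following properties.*

*The warm start at $z\in[0,1]^d$ depends continuously on $z$ and has $|a_t|\le2H$ and $\xi_{-1}=2H$. Call initial data* cold *if $a_t\le-\Lambda$ for $t<0$ and $\xi_{-1}\ge\Lambda+1$.*

*Every $\delta$-run from a warm or cold start has $|\xi_t|\le6H$ and $a_t\le2H$ for $t\ge0$. In an infinite run from the warm start at $z$, the vectors $(a_{sN+\tau_i})_i$, $s\ge0$, $\epsilon$-follow $\Phi$ from $z$. From a cold start, those with $s\ge3$ $\epsilon$-follow $\Phi$ from the origin.*

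**Proof.** *The circuit.* Consider circuits with nodes $1,\dots,Y$. Node $\nu$ computes the positive part of a constant $\beta_\nu$ plus a combination of inputs and earlier nodes with coefficients in $\{-1,0,1\}$. Such circuits can project onto the cube, take absolute values and maxima, and multiply by integers (by repeating nodes). They can therefore compute
$$\max\Big(0,\ \max_v\big(\Phi_i(v)-K_0\|z-v\|_1\big)\Big)$$
at the projected input $z$, where $v$ ranges over a finite grid. For a large integer $K_0$ and a sufficiently fine grid, this is within $\epsilon/2$ of $\Phi_i$.

Fix such a circuit, with output nodes $o_1,\dots,o_d$. There are $B\ge1$ and $\delta_1>0$ with the following property. If the input lies in $[-1,2]^d$ and each node is evaluated with error at most $\delta_1$, then all values lie in $[-B,B]$ and the output is within $3\epsilon/4$ of $\Phi$ of the input.

*The clock.* Let
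$$(h_0,\dots,h_{12})=(0,0,0,0,0,1,2,3,4,5,5,4,2).$$
With indices modulo 13, the number $1+h_{j-1}-h_{j-5}$ equals $h_j$ for $5\le j\le12$ and is at most $-1$ for $0\le j\le4$.

Put $L=2Y+2$ and $N=13L$. Write each time as $t=sN+jL+i$ with $0\le j<13$ and $0\le i<L$, and put $h(t)=h_j$. We call $s$ the *period* of $t$. The increment $h(t)-h(t-1)$ equals 1 at the five *rises* $sN+5L,\dots,sN+9L$ of each period. It is nonpositive at all other times.

Call $t$ *dirty* if $i\in\{2,4,\dots,2Y\}$, and *clean* otherwise. The time $sN+2\nu$ is the *slot* of node $\nu$ in period $s$. Put $\tau_i=2o_i$.

*The rules.* Besides $(0,\emptyset)$, the program has the clock rule $(H,\{L,\dots,5L-1\})$ and one rule for each node $\nu$. The latter has constant $\beta_\nu-15H$. Its lags are chosen so that at time $sN+2\nu$ it sums $a$ over the following times:

- the 15 rises of periods $s-1$, $s-2$ and $s-3$;
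- for each earlier node with coefficient $+1$, its slot in period $s$, and for each with coefficient $-1$, the time just after that slot;
- for the inputs, the analogous times for the corresponding output nodes in period $s-1$.

Let $D$ be the largest lag plus 2. It does not depend on $H$. Choose
$$H>\max_\nu|\beta_\nu|+3^{13}BD,\qquad\Lambda=2DH,\qquad 0<\delta<\min\big(1,\ \delta_1/(3^{13}D+1)\big).$$
The warm start at $z$ consists of $\xi_{-1}$ and the increments of the sequence $\xi_t=Hh(t)$, $t<0$, modified by placing $z_i$ in the slot of $o_i$ in period $-1$.

*The induction.* We prove by induction on $t\ge0$ that
$$|\xi_t-Hh(t)|\le3^j\Delta_t,\qquad \Delta_t=\begin{cases}\delta&t\text{ clean},\\ B&t\text{ dirty}.\end{cases} \tag{8}$$
At the same time we prove that the slots of each period evaluate the circuit on the previous period's outputs, with node errors at most $\delta_1$. The exception is periods $0,1,2$ of a cold run, whose slots are within $\delta$ of zero.

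In a warm run, (8) also holds for $t<0$. Wherever (8) holds at both $t$ and $t-1$, the increment $a_t$ is within $3^{13}B$ of $H(h(t)-h(t-1))$, and so is at most $2H$.

In a cold run, every rule with a lag is negative at time 0. Hence $|\xi_0|\le\delta$ and $a_0\le-\Lambda$. Later, any rule that reads a time $\le0$ has value at most $H+2H(D-3)-\Lambda<0$. This disables the clock rule for $t<5L$, and each node rule at its slots in periods $0,1,2$. We now examine the rules that are not disabled in this way.

The clock rule has value $H+\xi_{t-L}-\xi_{t-5L}$. For $j\le4$ this is at most $-H+3^{13}B<0$. For $j\ge5$ it is positive and within $(3^{j-1}+3^{j-5})\Delta_t$ of $Hh(t)$.

Consider the rule of node $\nu$ at a time that is not one of its slots. Each of its three groups of five times contains at most four rises. Its remaining times lie in two intervals shorter than $L$, and so contain at most two rises. Its value is at most
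$$\beta_\nu-15H+14H+3^{13}BD<0.$$

At one of its slots, the rule reads 15 rises. These times and their predecessors are clean, so each contributes $H$ with error at most $3^{13}\delta$. Both neighbors of a slot are clean and have $j=0$. Each remaining term is therefore within $\delta$ of the required signed slot value. All other rules with lags are negative at this time, and the rule $(0,\emptyset)$ takes the positive part. Thus $\xi_t$ evaluates node $\nu$ with error at most $\delta_1$. In particular, $|\xi_t|\le B$, and the outputs stay in $[-1,2]^d$.

At any time that is not a slot, the maximum is attained by $(0,\emptyset)$ if $j\le4$ and by the clock rule if $j\ge5$. This proves (8), and with it the stated bounds.

Finally, $|a_t-\xi_t|\le\delta$ at each slot. Since $\Phi$ is uniformly continuous, the assertions about following $\Phi$ hold once $\delta$ is small enough. □

We now construct the fitness function. Fix a program and constants $\delta,H$ as in lemma 12. Take $R$ so large that
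$$\log_R\big(n(3+m2^D)\big)\le\delta/2,$$
and put
$$F=R^{3H},\qquad K=1+m+mD(2F)^D,\qquad c=R^{-G}.$$
The parameter $G$ ranges over a fixed compact subinterval of $[1,\infty)$.

Let $b=c+e$, where $e(0)=(1-\mu)^{-k}$, and where $e$ has the following value on $C_{\pi,j}$ for $1\le\pi\le m$:
$$e_{\pi,j}=\begin{cases}
1/\eta_\pi&j=1,\\
0&1<j<D,\ D-j\in S_\pi,\\
F&1<j<D,\ D-j\notin S_\pi,\\
KR^{w_\pi}F^{-(D-2-|S_\pi|)}&j=D.
\end{cases}$$
Elsewhere $e=0$. This $b$ is a positive function of unitation.

Along a trajectory $p_t$ of (2), put $u_t=(1-\mu)^{-k}p_t(0)$ and $\widetilde W_t=\theta W_t+c$. Selection multiplies $p_t$ by $(\widetilde W_t+e)/W_t$. Since $W_t\ge nc$, we have $W_t/2\le\widetilde W_t\le W_t$. We will track the relations
$$\frac{p_t(C_{\pi,1})}{\eta_\pi}=u_t,\qquad p_t(C_{\pi,j})=u_t\prod_{i=1}^{j-2}\big(\widetilde W_{t-i}+e_{\pi,j-i}\big)\quad(2\le j\le D) \tag{9}$$
for $\pi\ge1$. To give them meaning near time 0, we assign values to $W_{-D},\dots,W_{-1}$. Two kinds of start will be called *prepared*.

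- The first is the uniform population, with $W_t=nc$ for $t<0$. Both sides of each relation in (9) are then $o(1)$ at $t=0$.
- The second is specified by $0<u_0\le1/K$ and $W_{-D},\dots,W_{-1}\in[nc,F]$. Give the allele $0$ mass $u_0(1-\mu)^k$, and spread the masses (9) evenly over their cells. These masses total at most $Ku_0\le1$. Put the remainder on the all-ones allele.

Both kinds are tidy. We decrease $\gamma$, if necessary, so that $(1-\mu)^k$ and $(2-2\mu)^{-k}$ are at most $e^{-\gamma k}$.

**Lemma 13** *For large $k$, the following hold uniformly in $G$, in the prepared start, and in $t\ge0$. The mean fitness $W_t$ is bounded by a constant independent of $k$, and*
$$0\le u_{t+1}-u_t/W_t=O(e^{-\gamma k}). \tag{10}$$
*If $W_{t-1},\dots,W_{t-D}\le F$, then*
$$\Big|\log_RW_t-\max\big\{-G,\ \log_R(Ku_t)+\Psi_t(\log_RW)\big\}\Big|\le\delta/2. \tag{11}$$

**Proof.** Selection does not increase any $E_j$. By (4), every $p_t$ and every selected distribution is therefore tidy. Also $u_t\le1$, since $U_{0,x}\le(1-\mu)^k$. The selected mass of $0$ lies between $u_t/W_t$ and $u_t/W_t+(1-\mu)^k$. The first line of (5), whose error term is nonnegative, now gives (10).

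The first two lines of (5) give the first relation of (9) up to $o(1)$. The numbers $e_{\pi,j}$ with $j\ge2$ do not depend on $k$, so $W_t$ is bounded above. It is bounded below by $nc$.

Since $\eta_\pi\to0$, the third line of (5) gives
$$p_{t+1}(C_{\pi,2})=u_t/W_t+o(1)=u_{t+1}+o(1).$$
For $2\le j<D$ it gives
$$p_{t+1}(C_{\pi,j+1})=p_t(C_{\pi,j})\,(\widetilde W_t+e_{\pi,j})/W_t+o(1).$$
Together with (10), this proves (9) up to $o(1)$ by induction on $j$. The induction has at most $D$ steps and its multipliers are bounded, so the error is uniform in $t$. Consequently
$$\frac{W_t}n=c+u_t\Big[1+m+\sum_{\pi=1}^m\sum_{j=2}^De_{\pi,j}\prod_{i=1}^{j-2}\big(\widetilde W_{t-i}+e_{\pi,j-i}\big)\Big]+o(1).$$

Suppose that $W_{t-1},\dots,W_{t-D}\le F$. The terms in brackets other than those with $j=D$ total at most $K$. The term with $j=D$ on line $\pi$ is within a factor $2^D$ of $KR^{w_\pi}\prod_{i\in S_\pi}W_{t-i}$. Since $\Psi_t\ge0$, the bracket lies between $2^{-D}$ and $1+m2^D$ times $KR^{\Psi_t(\log_RW)}$. For large $k$ the $o(1)$ term is at most $c/2$ in absolute value. The choice of $R$ gives (11). □

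**Proof of theorem 10:** We may assume that $\epsilon<1$. Apply lemma 12 with $\epsilon/2$, and use the function $b$ above. Put
$$X=G_0=\Lambda+H+1,\qquad\kappa=\frac{\gamma}{2G_0\ln R},\qquad G_1=G_0+1+\frac2\kappa,\qquad T=\lfloor\kappa k\rfloor.$$
Let $G$ range over $[G_0,G_1]$, and write $\zeta_t=-\log_R(Ku_t)$.

*Choosing $G$.* Start from the uniform population. As long as $\zeta_0,\dots,\zeta_t\ge X$, induction in (11) gives
$$\log_RW_t\le\max(-G,\ H-\zeta_t)+\delta/2\le-\Lambda. \tag{12}$$
Indeed, the assigned values at negative times satisfy $\log_R(nc)\le-\Lambda$, and $\Psi_t\le H$ whenever all its arguments are negative.

At $G=G_0$, (10) gives $u_{t+1}\le R^{G_0}u_t+O(e^{-\gamma k})$, and $u_0\le e^{-\gamma k}$. Hence $\max_{t\le T}u_t=O(ke^{-\gamma k/2})$, so $\min_{t\le T}\zeta_t>X$ for large $k$.

At $G=G_1$ this minimum is at most $X$. Otherwise (10) and (12) would give $\zeta_{t+1}\le\zeta_t-(G_1-1)$ for all $t<T$. That is impossible, since $\zeta_0\le k\le T(G_1-1)$.

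For fixed $k$ the minimum is continuous in $G$. Choose $G$ so that it equals $X$, and move the origin of time to a generation where it is attained. Put $a_t=\log_RW_t$ for $t<0$ and $\xi_{-1}=\zeta_0=X$. By (12), these initial data are cold.

*The populations $p^z$.* Keep the same $G$. Given the warm start at $z$, let $p^z$ be the prepared population with $W_t=R^{a_t}$ for $t<0$ and $u_0=R^{-2H}/K$. These values of $W_t$ lie in $[nc,F]$, and $p^z$ is continuous in $z$.

*The trajectories are runs.* In either case, define $\xi_t=\zeta_{t+1}$ and $a_t=\xi_t-\xi_{t-1}$ for $t\ge0$. We show by induction that this is a $\delta$-run and that $|a_t-\log_RW_t|\le\delta/(2D)$.

Suppose that both claims hold before time $t$. Lemma 12 gives $W_{t-i}\le R^{2H+1}\le F$ for $1\le i\le D$. It also gives $\xi_{t-1}\le X\le G$. The second entry therefore attains the maximum in (11), so
$$\big|\log_RW_t+\xi_{t-1}-\Psi_t(\log_RW)\big|\le\delta/2.$$
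Moreover, $u_t\ge R^{-X}/K$ and $W_t$ is bounded. By (10),
$$a_t=\log_R(u_t/u_{t+1})=\log_RW_t+o(1),$$
uniformly in $t$. For large $k$ the error is at most $\delta/(2D)$. A rule has at most $D-2$ lags, so $|\xi_t-\Psi_t(a)|\le\delta$. This completes the induction.

Lemma 12 now gives both statements, with error $\epsilon/2$ and with $a_t$ in place of $\log_RW_t$. For the uniform start, $t_0$ is $3N$ generations after the new origin. Since $a_t-\log_RW_t=o(1)$ uniformly and $\Phi$ is uniformly continuous, the theorem follows. □

**Proof of corollary 11:** Take $d=1$ and $\epsilon=0.1$. Let $\Phi$ equal 1 on $[0,0.2]$ and 0 on $[0.8,1]$. Let $\Phi(0.4)=0$ and $\Phi(0.6)=1$, and interpolate linearly.

From the uniform population, $z(s)$ lies alternately within $0.1$ of 1 and of 0. Hence $\limsup W_t/\liminf W_t\ge R^{0.8}$, and $R$ may be arbitrarily large.

Put $I_0=[0.2,0.4]$ and $I_1=[0.6,0.8]$, and let $\omega_0,\omega_1,\dots$ be any binary sequence. Along the trajectory from $p^z$, each $z(s)$ is a continuous function of $z$. Put $z(-1)=z$.

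Suppose that $z(s)$ maps a closed interval of parameters onto $I_0$ or $I_1$. On that interval, $z(s+1)$ takes a value at most $0.1$ and a value at least $0.9$. It therefore maps some closed subinterval onto $I_{\omega_{s+1}}$. Starting from $I_0$ and intersecting the nested intervals, we obtain a $z$ with $z(s)\in I_{\omega_s}$ for every $s\ge0$.

Thus $W_{sN+\tau_1}\le R^{0.4}$ when $\omega_s=0$, and $W_{sN+\tau_1}\ge R^{0.6}$ when $\omega_s=1$. Since $W$ is uniformly continuous, for every $s$ there are $2^s$ trajectories that are pairwise separated by a fixed distance within $sN$ generations. The topological entropy is at least $(\ln2)/N$. □
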